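\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tz}{\widetilde z}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\fRS}{f_{\rm RS}}

\begin{document}
\title{Interpolation with a configuration-dependent trial parameter:\\ An elementary proof of the replica formula\\ for rank-one matrix estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The free energy of symmetric rank-one matrix estimation converges to the minimum of a replica symmetric potential. One of the two bounds follows from a short interpolation. The other has been proved in several ways, with tools such as concentration of the overlap or of constrained free energies. We show that the short interpolation gives both bounds if its trial parameter is allowed to depend on the spin configuration. The remainder then consists of three squares, and the only one with the wrong sign disappears when the trial parameter is the overlap of the configuration with the signal. The proof covers every prior with bounded support and every noise level. It uses Gaussian integration by parts, Bayes' rule, Jensen's inequality and the law of large numbers. It also gives a finite-size error of order at most $n^{-1/2}$, and it applies to tensors of even order.
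\end{abstract}

\tableofcontents

\section{Introduction}

The interpolation method of Guerra and Toninelli \cite{Guerra,GT} compares a mean-field spin glass with a system of independent spins in a Gaussian field. The strength of this field is a free {\it trial parameter}. The comparison produces a {\it sum rule}, and a remainder of definite sign in the sum rule gives a bound on the free energy. In Bayesian inference this bound is often the true value, and most of the work lies in showing so.

The basic example is symmetric rank-one matrix estimation. Its replica formula was obtained for binary signals in \cite{KM} and predicted for general priors in \cite{LKZ}. The interpolation bound for general priors is due to Krzakala, Xu and Zdeborov\'a \cite{KXZ}. The matching bound was proved through message passing and spatial coupling \cite{DAM,BDM}, through the cavity method \cite{LM}, and then by Barbier and Macris through {\it adaptive interpolation} \cite{BM,BM2}, in which the trial parameter follows the average overlap along the path. Later proofs use Hamilton--Jacobi equations \cite{Mourrat}, or the joint convexity of the pressure (minus the free energy) in the signal-to-noise ratios; for the latter see \cite{CMX} and the recent \cite[Appendix B]{CCM}. The last three approaches all require control of the fluctuations of the overlap.

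The simplest proof we know, and the one closest to ours, is that of El Alaoui and Krzakala \cite{EK}. They cut the configuration space into slices of nearly constant overlap with the signal. Gaussian concentration of measure reduces the problem to the free energy of one slice, the Franz--Parisi potential, and they bound this potential by a second interpolation.

Here we prove the replica formula, in the form of Theorem 1 of \cite{BM}, from a single sum rule and with no concentration estimate for an interacting system. The idea is to give {\it each configuration its own trial parameter}. A constant choice returns the known bound. For the converse, each configuration takes as trial parameter its own overlap with the signal, rounded to a grid. The two quantities are then close by definition, however much the overlap fluctuates.

Two replicas now carry different trial parameters $m$ and $m'$, so the term $m^2$ of the usual computation becomes $|mm'|$. To compensate, we put the quadratic part of the replica symmetric potential inside the Hamiltonian. What is left over is the Gibbs variance of $|m|$, and it has the favourable sign. Comparison fields whose amplitude depends on the configuration are familiar from Gordon's inequalities \cite{Gordon}, but we have not seen them used for this formula. Remark \ref{rem:compare} says what we take from \cite{EK} and which of its steps become unnecessary.

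Section \ref{sec:main} contains the whole proof. The other two sections are complements: Section \ref{sec:rate} makes the error explicit, and Section \ref{sec:tensor} treats tensors of even order. Tensors of odd order and random linear estimation, to which \cite{BM} also applies its method, are not covered.

\section{The configuration-dependent interpolation}\label{sec:main}

We keep the conventions of \cite{BM}. Vectors are in boldface and random variables in capitals. The symbol $\EE$ averages over the signal and the noise, and $\langle-\rangle$ is a Gibbs average. The {\it overlap} of $\bx,\by\in\mathbb{R}^n$ is $q_{\bx,\by}:=n^{-1}\sum_{i=1}^n x_iy_i$.

\subsection{Rank-one matrix estimation: Model and main result}

Let $P_0$ be a probability measure on $[-M,M]$, where $M>0$, and write $dP_0^n(\bx):=\prod_{i=1}^n dP_0(x_i)$. A signal $\bS\sim P_0^n$ is observed through
\begin{align}\label{model}
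W_{ij}=\frac{S_iS_j}{\sqrt n}+\sqrt\Delta\,Z_{ij},\qquad 1\le i\le j\le n,
\end{align}
where the $Z_{ij}$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $\bS$. The posterior is proportional to $e^{-\cH(\bx)}dP_0^n(\bx)$, with {\it Hamiltonian}
\begin{align*}
\cH(\bx):=\frac1\Delta\sum_{i\le j}\Big(\frac{x_i^2x_j^2}{2n}-\frac{x_ix_js_is_j}{n}\Big)-\frac1{\sqrt{\Delta n}}\sum_{i\le j}x_ix_jz_{ij}.
\end{align*}
The {\it average free energy} and, for $m\ge0$, the {\it replica symmetric (RS) potential} are
\begin{align}
f_n&:=-\frac1n\,\EE\ln\int dP_0^n(\bx)\,e^{-\cH(\bx)},\label{fn}\\
\fRS(m)&:=\frac{m^2}{4\Delta}-\EE\ln\int dP_0(x)\exp\Big\{-\frac{m x^2}{2\Delta}+\frac{m xS}{\Delta}+\sqrt{\frac m\Delta}\,x\tZ\Big\},\label{fRS}
\end{align}
where $S\sim P_0$ and $\tZ\sim\mathcal N(0,1)$ are independent. The potential is continuous by dominated convergence.

\begin{thm}[RS formula for rank-one matrix estimation]\label{thm:main}
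For every $\Delta>0$ and every prior $P_0$ with bounded support,
\begin{align*}
\lim_{n\to\infty}f_n=\min_{m\ge0}\fRS(m).
\end{align*}
\end{thm}

\begin{proof}
Propositions \ref{prop:upper} and \ref{prop:lower} below give
\[
\min_{0\le m\le M^2}\fRS(m)\le\liminf_{n\to\infty}f_n\le\limsup_{n\to\infty}f_n\le\inf_{m\ge0}\fRS(m).
\]
The last quantity is at most the first. Hence all four are equal and the infimum is attained.
\end{proof}

\subsection{The interpolating model}

A {\it trial function} is a bounded measurable real function of $(\bx,\bs)\in[-M,M]^n\times[-M,M]^n$. We write its value as $m_{\bx}$, leaving $\bs$ implicit. It may be negative and need not be continuous, but it does not depend on the noise.

Take further i.i.d.\ standard Gaussians $\tZ_1,\dots,\tZ_n$, independent of everything else. For $t\in[0,1]$ the {\it interpolating Hamiltonian} is
\begin{align}
\cH_t(\bx):={}&\frac{1-t}{\Delta}\sum_{i\le j}\Big(\frac{x_i^2x_j^2}{2n}-\frac{x_ix_js_is_j}{n}\Big)-\sqrt{\frac{1-t}{\Delta n}}\sum_{i\le j}x_ix_jz_{ij}\nonumber\\
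&+\frac t\Delta\sum_{i=1}^n\Big(\frac{m_{\bx}^2}{4}+\frac{|m_{\bx}|\,x_i^2}{2}-m_{\bx}\,x_is_i\Big)-\sqrt{\frac{t\,|m_{\bx}|}{\Delta}}\sum_{i=1}^n x_i\tz_i ,\label{Ht}
\end{align}
and its free energy is
\begin{align*}
f_{n,t}:=-\frac1n\,\EE\ln\int dP_0^n(\bx)\,e^{-\cH_t(\bx)}.
\end{align*}
Given the signal and the noise, $\langle-\rangle_t$ denotes the average over two independent {\it replicas} $\bX,\bX'$, each with law proportional to $e^{-\cH_t(\bx)}dP_0^n(\bx)$.

\subsection{The two ends of the path}

At $t=0$ we have $\cH_0=\cH$, so $f_{n,0}=f_n$ for every trial function. At $t=1$,
\begin{align}\label{H1}
\cH_1(\bx)=\sum_{i=1}^n h_i(x_i;m_{\bx}),\qquad
h_i(x;m):=\frac1\Delta\Big(\frac{m^2}4+\frac{|m|x^2}2-mxs_i\Big)-\sqrt{\frac{|m|}\Delta}\,x\tz_i .
\end{align}
If $m_{\bx}$ is replaced by a fixed $m\in\mathbb R$, the spins decouple:
\begin{align}\label{Phi}
\int dP_0^n(\bx)\,e^{-\sum_i h_i(x_i;m)}=e^{-n\Phi_n(m)},\qquad
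\Phi_n(m):=-\frac1n\sum_{i=1}^n\ln\int dP_0(x)\,e^{-h_i(x;m)}.
\end{align}
The random variable $\Phi_n(m)$ is an average of $n$ i.i.d.\ terms whose law does not depend on $n$. They are integrable, since the $i$-th is at most a constant times $1+|\tZ_i|$ in absolute value. For $m\ge0$ we have $\EE\,\Phi_n(m)=\fRS(m)$, and we use this equality to define $\fRS(m)$ for $m<0$. The extension does not lower the minimum.

\begin{lemma}[Negative trial parameters]\label{lem:sign}
For every $m\ge0$ we have $\fRS(-m)\ge\fRS(m)$.
\end{lemma}

\begin{proof}
Set $a:=\sqrt{m/\Delta}$. The variable $Y:=aS+\tZ$ has density $L(y):=\int dP_0(x)\,e^{axy-a^2x^2/2}$ with respect to $\mathcal N(0,1)$. Since $\tZ$ is symmetric, $\fRS(\pm m)=m^2/(4\Delta)-\EE\ln L(\pm Y)$. By Jensen's inequality,
\[
\fRS(m)-\fRS(-m)=\EE\ln\frac{L(-Y)}{L(Y)}\le\ln\EE\,\frac{L(-Y)}{L(Y)}=\ln\EE\,L(-\tZ)=0.\qedhere
\]
\end{proof}

\subsection{The sum rule}

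The two ends are related by the following identity. Its proof, in Section \ref{sec:sumrule}, is a direct computation of $df_{n,t}/dt$.

\begin{lemma}[Sum rule]\label{lem:sum}
For every trial function and every $n\ge1$,
\begin{align}\label{sumrule}
f_n=f_{n,1}+\frac1{4\Delta}\int_0^1dt\;\EE\Big\langle
&\Big(q_{\bX,\bX'}-\sqrt{|m_{\bX}m_{\bX'}|}\Big)^2+\frac12\big(|m_{\bX}|-|m_{\bX'}|\big)^2\nonumber\\
&-2\big(q_{\bX,\bS}-m_{\bX}\big)^2\Big\rangle_t+r_n,
\end{align}
where $|r_n|\le M^4/(2\Delta n)$.
\end{lemma}

\subsection{Upper bound}

A constant trial function gives back the argument of \cite{KM,KXZ}.

\begin{proposition}[Upper bound]\label{prop:upper}
For all $m\ge0$ and $n\ge1$ we have $f_n\le\fRS(m)+M^4/(2\Delta n)$.
\end{proposition}

\begin{proof}
Take $m_{\bx}\equiv m$. Then $f_{n,1}=\fRS(m)$ by \eqref{Phi}, and the second square in \eqref{sumrule} is zero. Up to terms independent of $\bx$, $-\cH_t(\bx)$ is the log-likelihood of $\bx$ for the observations
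\[
\sqrt{\frac{1-t}{\Delta n}}\,S_iS_j+Z_{ij}\quad(i\le j),\qquad\sqrt{\frac{tm}{\Delta}}\,S_i+\tZ_i\quad(1\le i\le n).
\]
By Bayes' rule, $\bS,\bX,\bX'$ are i.i.d.\ given these observations. So $q_{\bX,\bX'}$ and $q_{\bX,\bS}$ have the same law under $\EE\langle-\rangle_t$ (the Nishimori identity). The integrand in \eqref{sumrule} therefore equals $-\EE\langle(q_{\bX,\bS}-m)^2\rangle_t\le0$.
\end{proof}

\subsection{Lower bound}

For the converse, only the third square in \eqref{sumrule} has the wrong sign. We choose the trial function to make it small for every configuration. The Gibbs measure is then in general not a posterior, but the Nishimori identity is no longer needed.

\begin{proposition}[Lower bound]\label{prop:lower}
We have $\liminf_{n\to\infty}f_n\ge\min_{0\le m\le M^2}\fRS(m)$.
\end{proposition}

\begin{proof}
Fix an integer $K\ge1$ and the grid $G:=\{kM^2/K:k=-K,\dots,K\}$. Since $|q_{\bx,\bs}|\le M^2$, we may define
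\[
m_{\bx}:=\max\{m\in G:m\le q_{\bx,\bs}\},
\]
and then $|q_{\bx,\bs}-m_{\bx}|\le M^2/K$. Dropping the first two squares in \eqref{sumrule} gives
\begin{align}\label{step1}
f_n\ge f_{n,1}-\frac{M^4}{2\Delta}\Big(\frac1{K^2}+\frac1n\Big).
\end{align}
By \eqref{H1}, $e^{-\cH_1(\bx)}$ is one of the terms of the sum $\sum_{m\in G}e^{-\sum_ih_i(x_i;m)}$. Integrating over $\bx$ and using \eqref{Phi}, we get
\begin{align}\label{step2}
\int dP_0^n(\bx)\,e^{-\cH_1(\bx)}\le\sum_{m\in G}e^{-n\Phi_n(m)}\le(2K+1)\exp\Big\{-n\min_{m\in G}\Phi_n(m)\Big\}.
\end{align}
Lemma \ref{lem:sign} shows that $\min_G\fRS\ge\min_{[0,M^2]}\fRS$. Thus \eqref{step1} and \eqref{step2} yield
\begin{align}\label{finite}
f_n\ge\min_{0\le m\le M^2}\fRS(m)-\EE\max_{m\in G}\big|\Phi_n(m)-\fRS(m)\big|-\frac{\ln(2K+1)}n-\frac{M^4}{2\Delta}\Big(\frac1{K^2}+\frac1n\Big).
\end{align}
By the law of large numbers, $\EE|\Phi_n(m)-\fRS(m)|\to0$ for each of the finitely many $m\in G$. Let $n\to\infty$ and then $K\to\infty$.
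\end{proof}

\subsection{Proof of the sum rule}\label{sec:sumrule}

The spins and the trial function are bounded. By dominated convergence, $t\mapsto f_{n,t}$ is therefore continuous on $[0,1]$ and differentiable on $(0,1)$, with derivative $n^{-1}\EE\langle\partial_t\cH_t(\bX)\rangle_t$. In this subsection we abbreviate $m:=m_{\bX}$ and $m':=m_{\bX'}$. From \eqref{Ht},
\begin{align*}
\frac{df_{n,t}}{dt}=\frac1{n\Delta}\EE\Big\langle&-\sum_{i\le j}\Big(\frac{X_i^2X_j^2}{2n}-\frac{X_iX_jS_iS_j}{n}-\frac12\sqrt{\frac{\Delta}{(1-t)n}}\,X_iX_jZ_{ij}\Big)\\
&+\sum_{i=1}^n\Big(\frac{m^2}4+\frac{|m|X_i^2}2-mX_iS_i-\frac12\sqrt{\frac{\Delta|m|}{t}}\,X_i\tZ_i\Big)\Big\rangle_t .
\end{align*}
The trial function does not depend on the noise, so Gaussian integration by parts gives
\begin{align*}
\EE\big[Z_{ij}\langle X_iX_j\rangle_t\big]&=\sqrt{\frac{1-t}{\Delta n}}\;\EE\big\langle X_i^2X_j^2-X_iX_jX_i'X_j'\big\rangle_t,\\
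\EE\big[\tZ_i\langle\sqrt{|m|}\,X_i\rangle_t\big]&=\sqrt{\frac t\Delta}\;\EE\big\langle|m|X_i^2-\sqrt{|mm'|}\,X_iX_i'\big\rangle_t .
\end{align*}
After substitution the terms in $X_i^2X_j^2$ and $|m|X_i^2$ cancel, and we are left with
\begin{align*}
\frac{df_{n,t}}{dt}=\frac1{\Delta}\EE\Big\langle\frac1{n^2}\sum_{i\le j}\Big(X_iX_jS_iS_j-\frac12X_iX_jX_i'X_j'\Big)+\frac{m^2}4-m\,q_{\bX,\bS}+\frac12\sqrt{|mm'|}\,q_{\bX,\bX'}\Big\rangle_t .
\end{align*}
Now use $2\sum_{i\le j}a_ia_j=(\sum_ia_i)^2+\sum_ia_i^2$ with $a_i=X_iS_i$ and with $a_i=X_iX_i'$, and complete the squares:
\begin{align*}
4\Delta\frac{df_{n,t}}{dt}&=\EE\Big\langle2q_{\bX,\bS}^2-q_{\bX,\bX'}^2+m^2-4m\,q_{\bX,\bS}+2\sqrt{|mm'|}\,q_{\bX,\bX'}\Big\rangle_t+d_n(t)\\
&=\EE\Big\langle2\big(q_{\bX,\bS}-m\big)^2-\Big(q_{\bX,\bX'}-\sqrt{|mm'|}\Big)^2-\big(m^2-|mm'|\big)\Big\rangle_t+d_n(t).
\end{align*}
Here $d_n(t):=n^{-2}\sum_i\EE\langle2X_i^2S_i^2-X_i^2(X_i')^2\rangle_t$ satisfies $|d_n(t)|\le2M^4/n$. The two replicas have the same law, so
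\[
\big\langle m^2-|mm'|\big\rangle_t=\frac12\big\langle(|m|-|m'|)^2\big\rangle_t .
\]
Inserting the derivative in $f_n=f_{n,1}-\int_0^1dt\,(df_{n,t}/dt)$ gives \eqref{sumrule}. This proves Lemma \ref{lem:sum} and completes the proof of Theorem \ref{thm:main}. \qed

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
Compared with \cite{BM,BM2}, the proof needs no perturbing side channel, no concentration of the free energy or of the overlap, and no recursion or differential equation for the path.

From \cite{EK} we take the discretisation of $q_{\bx,\bs}$, the pairing of a signal strength $m$ with a field variance $|m|$, and the statement of Lemma \ref{lem:sign}. That statement is their Lemma 6, which they prove by interpolating between the prior and its symmetrisation. The main difference is in the order of the steps. In \cite{EK} the maximum over the grid is taken in the {\it interacting} model. It must be exchanged with the Gaussian average before one can interpolate, and this takes the concentration inequality for Lipschitz functions and a maximal inequality (their Proposition 2 and Lemma 7). A constrained interpolation, a second exchange for the average over the signal, and the reduction of a max--min formula follow (their Proposition 3, Lemma 4 and Proposition 5). The sum rule \eqref{sumrule} instead carries all the slices to $t=1$ together, and it is the same identity that gives the upper bound. The grid is optimised over only in \eqref{step2}, where the spins are independent and the law of large numbers is enough.

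A converse bound by an unconstrained interpolation already appears in \cite{KXZ}. There the Gaussian field has the same strength for all configurations, and the bound is not tight in general.
\end{remark}

\section{A finite-size bound}\label{sec:rate}

A quantitative law of large numbers turns \eqref{finite} into an explicit estimate. It removes the logarithm from the error $\mathcal O(n^{-1/2}\ln n)$ of \cite{EK}, and it holds at every noise level, phase transitions included.

\begin{proposition}[Rate of convergence]\label{prop:rate}
Let $\kappa:=M^4/\Delta$. For all $n\ge1$,
\begin{align*}
-\frac{2\sqrt\kappa+3\kappa}{\sqrt n}-\frac{\kappa+\ln(2n+1)}n\;\le\;f_n-\min_{m\ge0}\fRS(m)\;\le\;\frac\kappa{2n}.
\end{align*}
\end{proposition}

\begin{proof}
The right inequality is Proposition \ref{prop:upper}. For the left one, fix a sign and write $m=\pm\Delta a^2$ with $0\le a\le A:=M/\sqrt\Delta$. Then $\fRS(m)-\Phi_n(m)=n^{-1}\sum_i(\ell_i(a)-\EE\,\ell_i(a))$, where
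\[
\ell_i(a):=\ln\int dP_0(x)\,e^{ax\tZ_i\pm a^2xS_i-a^2x^2/2}.
\]
These random functions are i.i.d., with $\ell_i(0)=0$ and $|\ell_i'(a)|\le M|\tZ_i|+3aM^2$. In particular the standard deviation of $\ell_i'(a)$ is at most $M+3aM^2$. Hence
\begin{align*}
\EE\sup_{0\le a\le A}\Big|\frac1n\sum_i\big(\ell_i(a)-\EE\,\ell_i(a)\big)\Big|
&\le\int_0^Ada\;\EE\Big|\frac1n\sum_i\big(\ell_i'(a)-\EE\,\ell_i'(a)\big)\Big|\\
&\le\int_0^Ada\,\frac{M+3aM^2}{\sqrt n}=\frac{\sqrt\kappa+3\kappa/2}{\sqrt n}.
\end{align*}
Adding the two signs bounds the expected maximum in \eqref{finite} by $(2\sqrt\kappa+3\kappa)/\sqrt n$, for every $K$. Take $K=n$.
\end{proof}

\section{Application to symmetric tensors of even order}\label{sec:tensor}

\subsection{Rank-one tensor estimation: Model and result}

Fix an even $p\ge2$. For a multi-index $I=(i_1\le\dots\le i_p)$ set $v_I(\bx):=\sqrt{(p-1)!\,n^{1-p}}\;x_{i_1}\cdots x_{i_p}$. One observes $W_I=v_I(\bS)+\sqrt\Delta\,Z_I$, with i.i.d.\ standard Gaussian noise. The free energy $f_n$ is defined by \eqref{fn} with the Hamiltonian
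\[
\cH(\bx):=\frac1\Delta\sum_I\Big(\frac{v_I(\bx)^2}2-v_I(\bx)v_I(\bs)-\sqrt\Delta\,v_I(\bx)z_I\Big).
\]
The potential $\fRS^{(p)}$ is obtained from \eqref{fRS} by replacing $m^2/4$ with $(p-1)m^p/(2p)$, and every other $m$ with $m^{p-1}$. We recover the even case of \cite[Theorem 2]{BM}; see also \cite{LML}.

\begin{thm}[RS formula for tensors of even order]\label{thm:tensor}
For every even $p\ge2$, every $\Delta>0$ and every prior with bounded support, $\lim_{n\to\infty}f_n=\min_{m\ge0}\fRS^{(p)}(m)$.
\end{thm}

\subsection{Proof of the tensor formula}

In the first line of \eqref{Ht}, replace the pairs $(i,j)$ by the multi-indices $I$, and $x_ix_j/\sqrt n$, $s_is_j/\sqrt n$ by $v_I(\bx)$, $v_I(\bs)$. In its second line and in \eqref{H1}, make the same substitutions as in the potential. Only $\mathcal O(n^{p-1})$ multi-indices have a repeated entry, so
\[
\frac1n\sum_Iv_I(\bx)v_I(\by)=\frac{q_{\bx,\by}^p}p+\mathcal O(n^{-1})
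\]
uniformly over $\bx,\by\in[-M,M]^n$. With $m:=m_{\bX}$ and $m':=m_{\bX'}$, the integrations by parts of Section \ref{sec:sumrule} now give
\begin{align*}
2p\Delta\frac{df_{n,t}}{dt}
&=\EE\Big\langle2q_{\bX,\bS}^p-q_{\bX,\bX'}^p+(p-1)m^p-2p\,m^{p-1}q_{\bX,\bS}+p\,|mm'|^{\frac{p-1}2}q_{\bX,\bX'}\Big\rangle_t+\mathcal O(n^{-1})\\
&=\EE\Big\langle2D(q_{\bX,\bS},m)-D\big(q_{\bX,\bX'},\sqrt{|mm'|}\big)-\frac{p-1}2\big(|m|^{\frac p2}-|m'|^{\frac p2}\big)^2\Big\rangle_t+\mathcal O(n^{-1}),
\end{align*}
where $D(a,b):=a^p-pb^{p-1}a+(p-1)b^p$. Since $p$ is even, $a\mapsto a^p$ is convex and $D\ge0$ on $\mathbb R^2$.

For a constant $m\ge0$, the Nishimori identity reduces the last average to $\EE\langle D(q_{\bX,\bS},m)\rangle_t\ge0$. Hence $f_n\le\fRS^{(p)}(m)+\mathcal O(n^{-1})$.

For the trial function of Proposition \ref{prop:lower}, Taylor's formula gives $D(q_{\bx,\bs},m_{\bx})=\mathcal O(K^{-2})$ uniformly. Hence $f_n\ge f_{n,1}-\mathcal O(K^{-2}+n^{-1})$. Inequality \eqref{step2} is unchanged. Lemma \ref{lem:sign} holds with $a=\sqrt{m^{p-1}/\Delta}$, because $m^p$ is even in $m$ and $m^{p-1}$ is odd. Letting $n\to\infty$ and then $K\to\infty$ gives $\liminf_nf_n\ge\min_{[0,M^2]}\fRS^{(p)}$, and we conclude as for Theorem \ref{thm:main}. \qed

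\begin{remark}[Odd orders]
For odd $p$ the function $D(a,b)$ can be negative when $a<0\le b$. The argument would then need a separate proof that negative overlaps are negligible. Adaptive interpolation \cite{BM} obtains this from overlap concentration.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Guerra} F. Guerra. Sum rules for the free energy in the mean field spin glass model. {\it Fields Institute Communications}, 30:161--170, 2001.

\bibitem{GT} F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. {\it Communications in Mathematical Physics}, 230:71--79, 2002.

\bibitem{KM} S. B. Korada and N. Macris. Exact solution of the gauge symmetric $p$-spin glass model on a complete graph. {\it Journal of Statistical Physics}, 136:205--230, 2009.

\bibitem{LKZ} T. Lesieur, F. Krzakala and L. Zdeborov\'a. Phase transitions in sparse PCA. In {\it IEEE International Symposium on Information Theory}, 2015.

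\bibitem{KXZ} F. Krzakala, J. Xu and L. Zdeborov\'a. Mutual information in rank-one matrix estimation. In {\it IEEE Information Theory Workshop}, 2016. arXiv:1603.08447.

\bibitem{DAM} Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the binary stochastic block model. In {\it IEEE International Symposium on Information Theory}, 2016.

\bibitem{BDM} J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur and L. Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. In {\it Advances in Neural Information Processing Systems 29}, 2016. arXiv:1606.04142.

\bibitem{LM} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. {\it Probability Theory and Related Fields}, 173, 2019. arXiv:1611.03888.

\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference. {\it Probability Theory and Related Fields}, 174, 2019. arXiv:1705.02780.

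\bibitem{BM2} J. Barbier and N. Macris. The adaptive interpolation method for proving replica formulas. Applications to the Curie--Weiss and Wigner spike models. {\it Journal of Physics A}, 52, 2019. arXiv:1901.06516.

\bibitem{Mourrat} J.-C. Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. {\it Annales Henri Lebesgue}, 4:453--484, 2021. arXiv:1811.01432.

\bibitem{CMX} H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. {\it Annales Henri Lebesgue}, 5, 2022.

\bibitem{CCM} F. Camilli, P. Contucci and E. Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240, 2026.

\bibitem{EK} A. El Alaoui and F. Krzakala. Estimation in the spiked Wigner model: A short proof of the replica formula. In {\it IEEE International Symposium on Information Theory}, 2018. Statement numbers refer to arXiv:1801.01593.

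\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. {\it Israel Journal of Mathematics}, 50:265--289, 1985.

\bibitem{LML} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborov\'a. Statistical and computational phase transitions in spiked tensor estimation. In {\it IEEE International Symposium on Information Theory}, 2017.

\end{thebibliography}
\end{document}
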